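# Exact Simulation in Bounded Time from a Multivariate Normal Tail of Known Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botev and L'Ecuyer proved that their rejection sampler for the multivariate normal tail has an asymptotically positive acceptance rate. We show, in exact real arithmetic and after a convex optimization in the set-up, that retries can be eliminated if the probability of the tail is supplied. An explicit algorithm returns an exact draw in $O(\kappa d^3\ln(2\kappa))$ operations on every run, for every threshold, where $d$ is the dimension and $\kappa$ the condition number. A second algorithm handles polyhedra at a polynomial cost that is free of $\kappa$. It uses a fixed table, which a random choice provides with high probability. Without the tail probability, it has acceptance rate arbitrarily close to one, uniformly in the data. We prove that rate exactly one is then impossible for algebraic programs of bounded length.

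## 1 Introduction

Let $Y\sim\mathsf N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite. Our task is to simulate exactly from the law of $Y$ given $Y\ge a$, where the inequality is componentwise and $\ell=\mathbb P[Y\ge a]$ may be extremely small. Such draws are needed, for example, in Bayesian probit regression [3].

Botev and L'Ecuyer [4, Theorem 8.1] consider thresholds $a(\gamma)$ that move into the tail, with $\Sigma$ fixed and a set of active constraints that eventually stabilizes. They show that the acceptance rate of their sampler has lower limit at least
$$\mathbb P[Y_2\ge a_\infty\mid Y_1=0],$$
where $Y_1$ and $Y_2$ are the active and inactive blocks and $-a_\infty$ is the limiting slack. This says nothing about a given threshold, and the constant can be small: it is $\Phi(1)^{d-1}$ for $\Sigma=I$ and $a=(\gamma,-1,\dots,-1)^\top$. We ask whether the rate can equal one at every threshold, so that a single pass of bounded cost always delivers an exact draw.

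We obtain three results.

1. *An explicit sampler without retries.* Given the number $\ell$, an exact draw takes $O(\kappa d^3\ln(2\kappa))$ operations in the worst case, for every $a$. Here $\kappa$ is the condition number of $\Sigma$, and univariate normal probabilities and quantiles count as single operations (Theorem 1).

2. *Uniformity over covariances and polyhedra.* For each dimension and number of linear constraints, one program of polynomial length serves all covariances and all strictly feasible constraints. As a rejection sampler it has acceptance rate at least $1-4\varepsilon$, at a cost polynomial in $1/\varepsilon$. Given the normalizing constant, it needs no retries. The program contains a table of constants, and a random table works for all inputs simultaneously with high probability (Theorem 2).

3. *The role of the normalizing constant.* Without that constant, the second program still yields an infinite exact iid sequence on a fixed schedule, using a queue and one random start-up period (Corollary 1). Some random delay is unavoidable: no bounded program built from semialgebraic operations and uniform, exponential and normal variates is exact on an interval of thresholds (Theorem 3).

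Minimax tilting [3] and coupling from the past [9] also give exact truncated normal vectors, but their running times are random and unbounded. Göbel et al. [11] turn rapidly mixing chains on finite spaces into exact samplers with polynomial expected time, and ask about stronger time guarantees. The closest work on bounded time is by Devroye [7]. He uses the acceptance-complement method of Kronmal and Peterson [15] to sample any log-concave density on the line, given a mode and the normalized density. Greaves [13] gives bounded-time generators for particular univariate families. Devroye's construction uses a grid, whose direct analogue in $\mathbb R^d$ has exponentially many cells. We also finish with an acceptance-complement step, but obtain the required two-sided bounds without a grid.

Our gain is in the worst case, and we do not claim a better average speed than [3, 4]. Operation counts exclude the set-up, which consists, as in [4], of convex optimization and matrix factorization. They also exclude the computation of the normalizing constant, where it is used. That one number must be exact, and it serves all subsequent draws.

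## 2 Simulation from an Orthant

We count operations on exact real numbers. A program is *loop-free* if it is a finite list of instructions with forward jumps only; loops of fixed length are understood to be unrolled. It is *algebraic* if it uses only real constants, $+,-,\times,/$, comparisons, and independent standard uniform, exponential and normal variates. In this section only, we also allow square roots, $\exp$, $\ln$, the normal cdf $\Phi$, and $\Phi^{-1}$. There is no integer-part operation.

### 2.1 Preliminaries and Notation

Write $Q=\Sigma^{-1}$, let $\phi_\Sigma$ be the $\mathsf N(0,\Sigma)$ density, and let $|\cdot|$ be the Euclidean norm. Following [18], call a random pair $(X,W)$ with $W\ge0$ *properly weighted* for a finite measure $\mu$, or for its density, if
$$\mathbb E[W\varphi(X)]=\int\varphi\,d\mu$$
for every bounded measurable $\varphi$.

Two pairs, properly weighted for $\mu_1$ and $\mu_2$, can be *merged*: set $W=W_1+W_2$ and choose $X=X_i$ with probability $W_i/W$. The result is properly weighted for $\mu_1+\mu_2$, even if the pairs are dependent. We use the acceptance-complement method in the following form.

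**Lemma 1 (Choosing Between Two Proposals)** *Let $(X,W)$ be properly weighted for a probability law $\pi$, with $1/2\le W\le3/2$ almost surely. Let $X'$ be an independent copy of $X$. Return $X$ with probability $W-1/2$, and $X'$ otherwise. The output has law $\pi$.*

*Proof* Let $g$ be the law of $X$. The first branch contributes the measure $\pi-g/2$, which has mass $1/2$. The second therefore contributes $g/2$. ∎

Multiply $Y$ and $a$ by a positive scalar so that $I/\kappa\preceq Q\preceq I$. Let $\hat y$ minimize $y^\top Qy$ subject to $y\ge a$, and put $\lambda=Q\hat y$ and $l=a-\hat y\le0$. The optimality conditions give $\lambda\ge0$ and $\lambda_kl_k=0$ for every $k$. In the variable $x=y-\hat y$, the target $\pi$ has density $f/Z$, where
$$f(x)=e^{-\lambda^\top x-x^\top Qx/2}\,\mathbb I\{x\ge l\},\qquad Z=\ell/\phi_\Sigma(\hat y).$$
Define
$$h(x)=e^{-\lambda^\top x-|x|^2/(2\kappa)}\,\mathbb I\{x\ge l\},\qquad H=\int h,\qquad K=H/Z.$$
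The density $h/H$ is a product of univariate truncated normals, so $H$ is explicit.

We have $f\le h$. Also $f(x/\sqrt\kappa)\ge h(x)$, because $x\ge l$ implies $\lambda^\top x\ge0$ and $x/\sqrt\kappa\ge l$. Integration gives
$$1\le K\le\kappa^{d/2}.\tag{1}$$

Set $R^2=2\kappa\ln(8dK)$ and $\mathcal B=\{x\ge l:\|x\|_\infty\le R\}$. For $\xi\sim h/H$, let $p_k=\mathbb P[|\xi_k|>R]$ and $p=\sum_kp_k$. If $\lambda_k=0$, then $\xi_k$ is $\mathsf N(0,\kappa)$ conditioned on an event of probability at least $1/2$. If $\lambda_k>0$, it is nonnegative and stochastically smaller than the corresponding half-normal. In both cases $p_k\le2e^{-R^2/(2\kappa)}$, so
$$Kp\le1/4.\tag{2}$$

### 2.2 The Coupling Algorithm

Let $g_\mu$ be the density of $\mathsf N(\mu,I)$ conditioned on $\mathcal B$. Let $q(\mu,U)$ be a draw from it by coordinatewise inversion of a uniform vector $U$. With $M=I-Q$, consider the transition
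$$x\longmapsto q(Mx+M^{1/2}\zeta-\lambda,\ U),\qquad\zeta\sim\mathsf N(0,I).\tag{3}$$
This is the two-block Gibbs sampler for the joint density proportional to $f(x)\mathbb I_{\mathcal B}(x)\phi_I(u-M^{1/2}x)$, the usual Gaussian auxiliary-variable construction. It therefore preserves the restriction of $\pi$ to $\mathcal B$.

We run two copies of (3) with common random numbers. One has a properly weighted start, whose weight may be as large as $K$. The other starts at zero. The large weight multiplies only the difference between the two copies, which is small on every run. Differences of coupled chains are used for unbiased estimation in [10].

Outside $\mathcal B$ we use the union-sampling device of [14]. Write $\nu(x)=\#\{k:|x_k|>R\}$, and take
$$J=\lceil\kappa\ln(256\,d^2\kappa^{d+1})\rceil.$$

**Algorithm 1: A weighted draw from an orthant**

1. Choose $k$ with probability $p_k/p$. Simulate $X_{\rm out}$ from $h/H$ conditioned on $|x_k|>R$.
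2. Set $W_{\rm out}\leftarrow Kp\,f(X_{\rm out})/\big(h(X_{\rm out})\nu(X_{\rm out})\big)$.
3. Simulate $\xi\sim h/H$. If $\xi\in\mathcal B$, set $x\leftarrow\xi$ and $w\leftarrow Kf(\xi)/h(\xi)$. Otherwise set $x\leftarrow0$ and $w\leftarrow0$.
4. Set $x'\leftarrow0$. Do the following $J$ times, with fresh $\zeta$ and $U$:
   - $\mu\leftarrow Mx+M^{1/2}\zeta-\lambda$ and $\mu'\leftarrow Mx'+M^{1/2}\zeta-\lambda$;
   - $x\leftarrow q(\mu,U)$ and $x'\leftarrow q(\mu',U)$.
5. Set $X_{\rm in}\leftarrow x'$, $\rho\leftarrow g_\mu(x')/g_{\mu'}(x')$, and $W_{\rm in}\leftarrow1-W_{\rm out}+w(\rho-1)$.
6. Return the merger $(X,W)$ of the two pairs.

### 2.3 Worst-Case Efficiency

**Theorem 1 (Exact Simulation Without Retries)** *Let $\Sigma$ be positive definite with condition number $\kappa$, let $a\in\mathbb R^d$, and suppose that $\ell$ is given. The output of Algorithm 1 is properly weighted for $\pi$, and $3/4\le W\le5/4$. Two runs, followed by Lemma 1 and the shift by $\hat y$, give an exact draw of $Y$ conditional on $Y\ge a$. After the set-up, this loop-free procedure uses $O(\kappa d^3\ln(2\kappa))$ operations, with an absolute implied constant.*

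*Proof* First, we bound the weights. The $u$-quantile of $\mathsf N(t,1)$ truncated to $[b,c]$ is
$$t+\Phi^{-1}\big((1-u)\Phi(b-t)+u\Phi(c-t)\big).$$
It is nondecreasing in $t$ by the monotone likelihood ratio property, and its second term is nonincreasing. Hence it is 1-Lipschitz in $t$, and $q(\cdot,U)$ is 1-Lipschitz. Since $\|M\|\le1-1/\kappa$, the final means satisfy
$$|\mu-\mu'|\le e^{-J/\kappa}R\sqrt d.$$

For $x\in\mathcal B$, the gradient $\nabla_\mu\ln g_\mu(x)$ is $x$ minus the mean of $g_\mu$, so its norm is at most $2R\sqrt d$. Using $R^2\le16\kappa dK$ and (1), we obtain
$$|\ln\rho|\le2dR^2e^{-J/\kappa}\le\frac1{8K}.$$
As $0\le w\le K$, it follows that $|w(\rho-1)|\le1/4$. By (2), $0\le W_{\rm out}\le1/4$. Thus $W_{\rm in}\ge1/2$ and
$$W=1+w(\rho-1)\in[3/4,5/4].$$

Second, we check proper weighting. The density of $X_{\rm out}$ is $h\nu/(Hp)$, so the outer pair is properly weighted for the restriction of $\pi$ to $\mathcal B^c$. Consequently $\mathbb E[1-W_{\rm out}]=\pi(\mathcal B)=\mathbb Ew$. Since $X_{\rm in}$ is independent of $(w,W_{\rm out})$,
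$$\mathbb E[(1-W_{\rm out}-w)\varphi(X_{\rm in})]=0.$$
Given everything except the last $U$, the vector $X_{\rm in}$ has density $g_{\mu'}$. Therefore
$$\mathbb E[W_{\rm in}\varphi(X_{\rm in})]=\mathbb E[w\rho\,\varphi(X_{\rm in})]=\mathbb E\Big[w\int\varphi g_\mu\Big]=\int_{\mathcal B}\varphi\,d\pi.$$
The last equality holds because the pair in step 3 is properly weighted for the restriction of $\pi$ to $\mathcal B$, which (3) preserves. The merger is thus properly weighted for $\pi$.

Finally, each iteration costs $O(d^2)$ operations and $J=O(\kappa d\ln(2\kappa))$. ∎

The example in [4] has $d=10$ and $\Sigma=0.9\,\mathbf 1\mathbf 1^\top+0.1I$, so $\kappa=91$. There $J$ is about $5400$, whatever the threshold.

## 3 Simulation from a Polyhedron with Arbitrary Covariance

We now remove the dependence on $\kappa$, using only algebraic programs. The conditioning event is $CY\ge a$, where $C$ is an $m\times d$ matrix and $Cy>a$ for some $y$. Its probability is again denoted by $\ell$. The orthant is the case $C=I$.

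Put $n=\max(d,m,2)$, fix a rational $\varepsilon\in(0,1/4]$, and set $\eta=\varepsilon/4$. Unless stated otherwise, "polynomial" means bounded by a fixed polynomial in $n$ and $1/\varepsilon$. The symbols $f,Z,R,J$ are defined afresh.

### 3.1 Preliminaries and Notation

We apply the concave program (8.13) of [4] to all the constraints:
$$y^*=\operatorname*{argmax}_{Cy>a}\Big\{-\tfrac12y^\top Qy+\sum_{k=1}^m\ln(Cy-a)_k\Big\}.$$
With $D=\operatorname{diag}(Cy^*-a)^{-1}C$, stationarity reads $Qy^*=D^\top\mathbf 1$. By Cholesky factorization, choose $B$ with $B^\top(Q+D^\top D)B=I$. Put
$$\Gamma=DB,\qquad A=I-\Gamma^\top\Gamma=B^\top QB,\qquad z(x)=\mathbf 1+\Gamma x.$$
This completes the set-up. Under $y=y^*+Bx$, the polyhedron becomes $\mathcal P=\{x:z(x)\ge0\}$, and the target density becomes $f/Z$, where
$$f=e^{-V_0}\mathbb I_{\mathcal P},\qquad V_0(x)=\mathbf 1^\top z(x)+\tfrac12x^\top Ax,\qquad Z=\frac{\ell}{e^m|\det B|\,\phi_\Sigma(y^*)}.\tag{4}$$
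From now on the data enter only through $\Gamma$, and all our estimates hold whenever $\|\Gamma\|\le1$.

In the spirit of [1], we extend the potential beyond $\mathcal P$ with a penalty:
$$V(x)=\sum_{k=1}^m\max\{z_k(x),-4nz_k(x)\}+\tfrac12x^\top Ax.$$
This function is convex and nonnegative, and equals $V_0$ on $\mathcal P$.

**Lemma 2 (Bounds Independent of the Data)** *If $\|\Gamma\|\le1$, then*
$$V(x)\ge|x|-n\ \text{ on }\mathcal P,\qquad Z\ge n^{-n}e^{-2n},\qquad\int_{\mathbb R^d}e^{-V}\le2Z.$$

*Proof* On $\mathcal P$,
$$|x|^2=x^\top Ax+|z-\mathbf 1|^2\le2V+V^2+m\le(V+n)^2.$$
On the cube $\|x\|_\infty\le1/n$ we have $|x|\le n^{-1/2}$, so $z\ge0$ and $V\le n+2\le2n$. This proves the second bound.

For the third, note that $(1+t)\mathcal P=\{z\ge-t\mathbf 1\}$ for $t\ge0$, and that $V_0((1+t)x)\ge V_0(x)-tm$ for $x\in\mathcal P$. Hence
$$\int_{(1+t)\mathcal P}e^{-V_0}\le(1+t)^de^{tm}Z\le e^{2nt}Z.$$
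Since $V\ge V_0+4n\max(0,-z_1,\dots,-z_m)$,
$$e^{-V(x)}\le e^{-V_0(x)}\int_0^\infty4ne^{-4nt}\,\mathbb I\{x\in(1+t)\mathcal P\}\,dt.$$
Integrating over $x$ gives the claim. ∎

Define
$$r=\lceil n\ln(4n^2)+2n+\ln(1/\eta)\rceil,\quad R=2(r+n),\quad L=6n^2R^2,\quad T=\lceil2L^2/\eta\rceil,$$
and let $\mathcal C=[-R,R]^d$. On $\mathcal C$, the function $V$ has Lipschitz constant at most $4n^{3/2}+R\sqrt n\le L$. As $V(0)=m$, the first of these bounds also gives $V\le L$ there.

Put $G=1-V/T$. On $\mathcal C$ it is concave, takes values in $[1/2,1]$, and satisfies
$$e^{-\eta}e^{-V}\le G^T\le e^{-V}.\tag{5}$$
For $0\le t\le T$, let $\pi_t$ be the law on $\mathcal C$ with density proportional to $G^t$. Its log-density is concave and $2L$-Lipschitz.

Let $\sigma=1/(16nL)$. We use the following lazy Metropolis step for $\pi_t$. Add to $x$ a uniform vector in $[-\sigma,\sigma]^d$, and reflect each coordinate at $\pm R$ to obtain $x'\in\mathcal C$. Move to $x'$ with probability $\frac12\min\{1,G(x')^t/G(x)^t\}$. The proposal density is symmetric and at most $\sigma^{-d}$, so the chain is reversible with respect to $\pi_t$.

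The next lemma is a standard conductance argument. It uses two results of Lovász and Simonovits [19]:

- Let $\pi$ be log-concave on a convex body of diameter at most $D_0$. If $S_1,S_2,S_3$ is a measurable partition of the body and $\operatorname{dist}(S_1,S_2)\ge\Delta$, then $\pi(S_3)\ge(2\Delta/D_0)\min\{\pi(S_1),\pi(S_2)\}$.
- Let a lazy reversible chain have conductance at least $\chi$ and initial law at most $M_0$ times its stationary law. After $j$ steps, its total variation error is at most $\sqrt{M_0}(1-\chi^2/2)^j$.

**Lemma 3 (Mixing from Every Point)** *Let $\tau=\eta/(32(T+1))$. There is a polynomial $J$ such that, for every $\|\Gamma\|\le1$, every $0\le t\le T$ and every starting point in $\mathcal C$, the law after $J$ steps is within $\tau$ of $\pi_t$ in total variation.*

*Proof* Let $P$ be the Metropolis kernel without the factor $1/2$. Every proposal is accepted with probability at least $e^{-2L\sigma\sqrt d}\ge7/8$. If $|x-y|\le\Delta:=\sigma/(2n)$, the proposals from $x$ and $y$ differ by at most $\|x-y\|_1/(2\sigma)\le1/4$ in total variation. Thus $P(x,\cdot)$ and $P(y,\cdot)$ differ by at most $1/2$.

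For measurable $S\subset\mathcal C$, put
$$S_1=\{x\in S:P(x,S^c)<1/4\},\qquad S_2=\{x\in S^c:P(x,S)<1/4\},$$
and let $S_3$ be the rest of $\mathcal C$. Then $\operatorname{dist}(S_1,S_2)\ge\Delta$. Write $b=\min\{\pi_t(S),\pi_t(S^c)\}$. Either $\pi_t(S_3)\ge b/2$, or both $S_1$ and $S_2$ have mass at least $b/2$. In both cases $\pi_t(S_3)\ge b\Delta/(2nR)$. By reversibility, the stationary flow of $P$ from $S$ to $S^c$ is at least $\pi_t(S_3)/8$. The lazy chain therefore has conductance at least $\Delta/(32nR)$.

From any point, the first move occurs within $j$ steps except with probability $(9/16)^j$. Given its time, the new position has density at most $2\sigma^{-d}$. The density of $\pi_t$ is at least $e^{-2L}(2R)^{-d}$, so the second quoted result applies with $M_0=2e^{2L}(2R/\sigma)^d$. Both $\ln M_0$ and the inverse conductance are polynomial, which proves the lemma. ∎

### 3.2 The Annealing Algorithm

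We pass through $\pi_0,\dots,\pi_T$ as in annealed importance sampling [20], choosing among several candidates at each stage as in [21]. Independent candidates would control the weight only with high probability, which is not enough for Lemma 1.

We therefore drive the candidates by a common random shift of a fixed point set [5], chosen so that *every* shift gives an accurate average. Translates were used to cover all random seeds by Lautemann [16]. The use of VC dimension to fix random choices for all real inputs appears in [6].

Let $F_t(x,u)$ be the state after $J$ Metropolis steps from $x$, driven by the uniforms $u\in[0,1)^{J(d+1)}$. Write $\oplus$ for coordinatewise addition modulo one, which takes one comparison per coordinate. Put $G_t=G$ for $t<T$, and $G_T=\mathbb I_{\mathcal P}$. For a *table* $s_1,\dots,s_N\in[0,1)^{J(d+1)}$, define
$$\overline G_t(x,u)=\frac1N\sum_{j=1}^NG_t\big(F_t(x,u\oplus s_j)\big).$$
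Call the table *good* if
$$|\overline G_t(x,u)-\overline G_t(x',u')|\le4\tau\tag{6}$$
for all $\|\Gamma\|\le1$, all $0\le t\le T$, all $x,x'\in\mathcal C$, and all $u,u'$. This requirement depends only on $d$, $m$ and $\varepsilon$.

**Algorithm 2: A weighted draw from a polyhedron, given a good table**

1. Simulate $X_{\rm out}$ from the Laplace density $(4n)^{-d}e^{-\|x\|_1/(2n)}$, and a standard exponential $E$. Set
$$W_{\rm out}\leftarrow(4n)^de^{-r}\,\mathbb I\Big\{X_{\rm out}\in\mathcal P\setminus\mathcal C,\ E>V(X_{\rm out})-\frac{\|X_{\rm out}\|_1}{2n}-r\Big\}.$$
2. Simulate $x$ uniformly on $\mathcal C$, and set $w\leftarrow(2R)^d$.
3. For $t=0,\dots,T$:
   - simulate a uniform $U$ and compute $x_j=F_t(x,U\oplus s_j)$ for $1\le j\le N$;
   - set $w\leftarrow w\,\overline G_t(x,U)$;
   - replace $x$ by $x_j$, chosen with probability proportional to $G_t(x_j)$.
4. Set $X_{\rm in}\leftarrow x$ and $v\leftarrow V(x)/T$. With independent uniforms $U_i$ and exponentials $E_i$, set
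$$W_{\rm in}\leftarrow w\prod_{i=1}^T\Big(1+\frac{v^2}{1-v}(1-U_i)\,\mathbb I\{E_i>vU_i\}\Big).$$
5. Return the merger $(X,W)$ of the two pairs.

### 3.3 Uniform Efficiency

**Theorem 2 (Uniform Acceptance Rate and Elimination of Retries)** *Fix $d,m,\varepsilon$ as above and $\delta\in(0,1)$. For some $N$ polynomial in $n$, $1/\varepsilon$ and $\ln(1/\delta)$, a table of $N$ independent uniform points is good with probability at least $1-\delta$. In particular, good tables of polynomial size exist.*

*For such a table, Algorithm 2 is a loop-free algebraic program of length polynomial in $n$, $1/\varepsilon$ and $N$. For every positive definite $\Sigma$ and every $(C,a)$ such that $Cy>a$ is feasible, the following hold after the set-up of Sect. 3.1.*

*(i) The output is properly weighted for $f$, and $|W/Z-1|\le\varepsilon$ almost surely.*

*(ii) Without knowledge of $Z$, one pilot run gives an exact rejection sampler in which every proposal is accepted with probability at least $1-4\varepsilon$.*

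*(iii) If $Z$ is given, two runs and one further uniform give an exact draw of $Y$ conditional on $CY\ge a$.*

*Proof* First, we construct the table. For fixed $t$, consider the sets
$$\{s:G_t(F_t(x,u\oplus s))>b\},$$
indexed by $(\Gamma,x,u,b)$. There are polynomially many real parameters, and membership is decided by polynomially many arithmetic operations and comparisons. Goldberg and Jerrum [12] show that a class with $k$ real parameters and such a test of length $j$ has VC dimension $O(kj)$. Our class therefore has polynomial VC dimension.

By the Vapnik–Chervonenkis theorem [22], a sample size polynomial in this dimension, $1/\tau$ and $\ln((T+1)/\delta)$ makes all empirical frequencies accurate to within $\tau$, except with probability $\delta/(T+1)$. Take a union bound over $t$ and integrate over $b\in[0,1]$. For fixed $u$, the point $u\oplus s_j$ is uniform. Hence, with probability at least $1-\delta$,
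$$\big|\overline G_t(x,u)-\mathbb E\,G_t(F_t(x,U))\big|\le\tau\quad\text{for all }\Gamma,t,x,u.$$
By Lemma 3, the expectation is within $\tau$ of $c_t:=\int G_t\,d\pi_t$. This gives (6).

Now fix any good table. The mean of $\overline G_t(x,U)$ over $x\sim\pi_t$ and uniform $U$ is exactly $c_t$. Thus (6) implies
$$|\overline G_t(x,u)-c_t|\le4\tau\quad\text{for all }x,u.\tag{7}$$

Second, consider the outer pair. On $\mathcal P\setminus\mathcal C$, Lemma 2 gives
$$V(x)-\frac{\|x\|_1}{2n}\ge\frac{|x|}2-n\ge r.$$
The threshold for $E$ in step 1 is therefore nonnegative, and the pair is properly weighted for $f\mathbb I_{\mathcal C^c}$. By the choice of $r$ and Lemma 2, $0\le W_{\rm out}\le\eta Z$. In particular, $\int_{\mathcal C^c}f\le\eta Z$.

Third, we bound the inner weight. Telescoping and (5) give
$$(2R)^d\prod_{t=0}^Tc_t=\int_{\mathcal C\cap\mathcal P}G^T\in\big[e^{-\eta}(1-\eta)Z,\ Z\big].\tag{8}$$
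We have $c_t\ge1/2$ for $t<T$. Since $\int_{\mathcal C}G^T\le2Z$ by Lemma 2, we also have $c_T\ge1/4$. By (7), each $\overline G_t/c_t$ is within $16\tau=\eta/(2(T+1))$ of one. The selections in step 3 are thus well defined, and the final $w$ is within a factor $e^{\pm\eta}$ of the integral in (8).

The product in step 4 lies between $1$ and $(1+2v^2)^T\le e^\eta$. Altogether,
$$e^{-2\eta}(1-\eta)\le W/Z\le e^{2\eta}+\eta,$$
so $|W/Z-1|\le4\eta=\varepsilon$.

Fourth, we check proper weighting of the inner pair. Suppose $(x,w)$ is properly weighted for $G^t\mathbb I_{\mathcal C}$ before stage $t$, as it is for $t=0$. Each $U\oplus s_j$ is uniform, so the updated pair satisfies
$$\mathbb E[w_{\rm new}\varphi(x_{\rm new})\mid x,w]=w\int(G_t\varphi)(F_t(x,u))\,du.$$
The Metropolis chain preserves $\pi_t$. The new pair is therefore properly weighted for $G^tG_t\mathbb I_{\mathcal C}$, and after the last stage for $G^T\mathbb I_{\mathcal C\cap\mathcal P}$. Since
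$$v^2\int_0^1(1-u)e^{-vu}\,du=e^{-v}-1+v,$$
the product in step 4 has conditional mean $e^{-V(x)}/G(x)^T$. The inner pair is thus properly weighted for $f\mathbb I_{\mathcal C}$, and merging proves (i). The length bound follows because $T$ and $J$ are polynomial.

For (ii), let $W_0$ be the weight from a pilot run, and set $\overline W=W_0(1+\varepsilon)/(1-\varepsilon)$. Accept a fresh proposal with probability $W/\overline W$. By (i),
$$1\ge\frac W{\overline W}\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\ge1-4\varepsilon,$$
and an accepted proposal has density $f/Z$.

For (iii), apply Lemma 1 to $(X,W/Z)$ and map the result by $x\mapsto y^*+Bx$. ∎

The probability $\delta$ concerns only the choice of the table. Once the table is good, there is no error for any input or any number of draws.

Condition (6) is a first-order statement over the real field with rational coefficients. The good tables form a semialgebraic set of positive measure, so some have rational entries. Exhaustive search with Tarski's decision procedure finds and certifies one, once for each $(d,m,\varepsilon)$. We have no polynomial bound for this certification.

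## 4 Simulation Without the Normalizing Constant

### 4.1 A Sequence of Draws on a Fixed Schedule

The bound in Theorem 2(ii) holds for each individual proposal. This lets us move all the random waiting to the beginning of a simulation. The idea of sampling the all-time extremum of a random walk in advance is due to Ensor and Glynn [8].

**Corollary 1 (One Random Start-Up)** *In the setting of Theorem 2, fix a good table for $\varepsilon=1/16$. Without $Z$, one can generate an infinite iid sequence from the target as follows. A start-up uses a pilot run and a random number of trials with mean one. Then, for every $i$, the $i$th vector is available after at most $2i$ further trials. Each trial costs one run of Algorithm 2 and $O(d^2)$ other operations. Vectors not yet delivered are kept in a queue of unbounded capacity.*

*Proof* Give each trial an independent sign, equal to $+1$ with probability $3/4$. Accept if the sign is $+1$. Otherwise accept with probability $4W/\overline W-3\in[0,1]$. This is the sampler of Theorem 2(ii), so the accepted vectors, in order, are iid from the target.

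The partial sums of the signs form a simple random walk, which ever falls below its current level with probability $1/3$. Conditioned on doing so, it has the two step probabilities interchanged until it first falls below that level, which takes two steps on average.

Generate the walk by repeatedly tossing a coin of probability $1/3$. After each success, generate one such descent. At the first failure, end the start-up, whose mean length is therefore $\frac12\cdot2=1$.

Continue with the walk conditioned never to fall below the level reached. At height $k\ge0$ above that level, it moves up with probability
$$\frac34\cdot\frac{1-3^{-k-2}}{1-3^{-k-1}},$$
which can be updated in constant time. By the strong Markov property, the whole sign sequence has its original iid law. Among the first $2i$ signs after the start-up, at least $i$ are positive, and these trials are all accepted. ∎

### 4.2 An Impossibility Result

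We now enlarge the class of algebraic programs by allowing any fixed semialgebraic function as an operation, and call the resulting programs *semialgebraic*. This class contains Algorithm 2 together with its set-up. It also contains one trial of the sampler in [4] together with its set-up, because the logarithmic terms in its acceptance test cancel.

**Theorem 3 (Acceptance Rate One Requires Extra Information)** *Fix a positive definite $\Sigma$, a vector $a_0$, and a vector $c\ge0$ with $c\ne0$. No loop-free semialgebraic program, given only $\gamma$, outputs an exact draw of $Y$ conditional on $Y\ge a_0+\gamma c$ for every $\gamma$ in a nonempty open interval.*

The proof uses the dimension counts of Bernstein [2] and Lipshitz [17].

*Proof* Suppose such a program exists on a bounded open interval $\mathcal I$. Write $\ell(\gamma)=\mathbb P[Y\ge a_0+\gamma c]$, and fix $\gamma_1>\sup\mathcal I$. The output is at least $a_0+\gamma_1c$ with probability $\ell(\gamma_1)/\ell(\gamma)$.

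Collect the program's variates in a vector $u\in\mathbb R^k$. Its density is proportional to $e^{-\omega(u)}$ on a product of intervals, where $\omega$ is a polynomial of degree at most two. Hence there is a semialgebraic set $S$, contained in the product of $\mathcal I$ with that support, such that
$$\frac1{\ell(\gamma)}=\text{const}\cdot\int\mathbb I_S(\gamma,u)e^{-\omega(u)}\,du,\qquad\gamma\in\mathcal I.\tag{9}$$

First, we derive a differential equation from (9). Let $P$ be the product of the squares of the nonzero polynomials describing $S$. Then $\mathbb I_S$ is locally constant where $P\ne0$. Put $\psi_t=\mathbb I_SP^te^{-\omega}$, and consider the operators
$$\gamma^i\partial_\gamma^j\partial_u^\beta,\qquad i+j+|\beta|\le N.$$
Their number is $N'=\binom{N+k+2}{k+2}$. For real $t>N+1$, the function $\psi_t$ is $C^N$. Each operator maps it to $\psi_{t-N}$ times a polynomial in $k+1$ variables of degree at most $N(\deg P+1)$. These images span a space of dimension $O(N^{k+1})$. Fix $N$ large enough that they are linearly dependent for all such $t$.

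Pair the $N'$ images, as distributions, with any $N'$ smooth compactly supported test functions. The determinant of the pairings is analytic for $\operatorname{Re}t>0$ and vanishes for large real $t$. It therefore vanishes identically. Letting $t\downarrow0$ shows that the images of $\psi_0=\mathbb I_Se^{-\omega}$ are linearly dependent too. Thus
$$\sum_\beta\mathcal L_\beta\,\partial_u^\beta\psi_0=0,$$
where the $\mathcal L_\beta$ are differential operators in $\gamma$, with coefficients polynomial in $\gamma$, and are not all zero.

Choose $\beta$ of least total degree with $\mathcal L_\beta\ne0$. Pair the identity with $\varphi(\gamma)u^\beta$, where $\varphi$ is a test function on $\mathcal I$. A cutoff in $u$ justifies this, since the variates have moments of all orders. Every other nonzero term has $\partial_u^{\beta'}u^\beta=0$. By (9), we obtain
$$\mathcal L_\beta(1/\ell)=0\quad\text{on }\mathcal I.\tag{10}$$

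Second, we show that (10) is impossible. The formula
$$\ell(\gamma)=\int_{x\ge0}\phi_\Sigma(x+a_0+\gamma c)\,dx$$
extends $\ell$ to an entire function with $|\ell(\gamma)|\le\exp\big((\operatorname{Im}\gamma)^2c^\top Qc/2\big)$. Equation (10) extends to the meromorphic function $1/\ell$. At each pole, the leading coefficient of $\mathcal L_\beta$ must vanish, since otherwise the highest-order pole could not cancel. So $\ell$ has finitely many zeros.

By Hadamard's factorization theorem, $\ell=P_1e^{P_2}$ for polynomials $P_1$ and $P_2$. As $\gamma\to-\infty$ along the real line, $\ell(\gamma)$ has a finite positive limit. This forces $P_1$ and $\operatorname{Re}P_2$ to be constant on the real line, which contradicts $\ell(\gamma)\to0$ as $\gamma\to+\infty$. ∎

## 5 Conclusion

For loop-free algebraic programs with a semialgebraic set-up, we have determined how far the acceptance bound of [4] can be raised. Any rate below one is attainable uniformly over thresholds and covariances, with a program of polynomial length. Rate one is impossible at any length if only the parameters are supplied. It becomes attainable at polynomial length when the normalizing constant is supplied as well.

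Algorithm 2 is a theoretical construction: the degree of its cost bound is large, and we cannot certify its table efficiently. Algorithm 1 needs no table and is simple to implement, but its cost grows with the condition number. We have not studied rounding errors for either method. Theorem 3 does not cover programs that may evaluate $\exp$, $\Phi$ and their inverses, and whether those can dispense with the normalizing constant in every dimension remains open.
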